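# Unconditional Kernel Lower Bounds for Storage Capacity and Dual Index Coding

Claude

*Autonomous unpublished manuscript*

## Abstract

Given an undirected graph and an integer $k$, the Storage Capacity problem asks whether $k$ symbols can be stored on the vertices so that each vertex can be repaired from its neighbors. The Dual Index Coding problem asks whether the graph, used as side information, saves $k$ symbols of a broadcast. Haviv (2025) showed that over every fixed alphabet, both problems have kernels with at most $3k$ vertices that do not increase the parameter.

We prove lower bounds on deterministic polynomial-time kernelization for these problems, with no complexity assumption. Over every fixed alphabet and for every $\varepsilon>0$, neither problem can be compressed to $(1-\varepsilon)k^2$ bits or has a kernel with $(\sqrt2-\varepsilon)k$ vertices. When the alphabet size is a perfect square, we determine the optimal constant for kernels that do not increase the parameter: $2k$ vertices suffice, and $(2-\varepsilon)k$ vertices do not. The proofs combine diagonalization with a graph construction in which every optimal code verifies a computation on the edges of the graph itself.

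## 1 Introduction

Let $G=(V,E)$ be a graph and let $\Sigma$ be an alphabet of size $q\ge2$. A *storage code* for $G$ is a set $C\subseteq\Sigma^V$ in which the entry of a codeword at each vertex is determined by its entries at the neighbors. The *storage capacity* $\mathrm{Cap}_q(G)$, due to Mazumdar [19] and to Shanmugam and Dimakis [22], is the largest value of $\log_q|C|$.

In the index coding problem of Birk and Kol [2], a sender holds $x\in\Sigma^V$, and every vertex $v$ wants $x_v$ and knows the entries of its neighbors. The least number of symbols whose broadcast satisfies all vertices is denoted by $\mathrm{Ind}_q(G)$. The two quantities are related by
$$\mathrm{Ind}_q(G)\ge |V|-\mathrm{Cap}_q(G)\tag{1}$$
(see [19]), and both are computable in double-exponential time [20].

On input $(G,k)$, the problem Storage Capacity$_q$ asks whether $\mathrm{Cap}_q(G)\ge k$, and Dual Index Coding$_q$ asks whether $\mathrm{Ind}_q(G)\le|V|-k$. A *kernelization* is a deterministic polynomial-time algorithm that maps $(G,k)$ to an equivalent instance $(G',k')$ of size bounded in terms of $k$. A *compression* may instead output any string that determines the answer. Using the crown decompositions of Chor, Fellows, and Juedes [6], Haviv [15] gave kernelizations for both problems with $k'\le k$ and at most $\max(3k'-3,0)$ vertices.

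Kernel lower bounds usually rest on a complexity assumption. Dell and van Melkebeek [8] excluded compressions of Vertex Cover to $O(k^{2-\varepsilon})$ bits unless $\mathsf{NP}\subseteq\mathsf{coNP}/\mathrm{poly}$, and Fomin and Golovach [12] recently weakened the assumption to $\mathsf{NP}\ne\mathsf{coNP}$. Conditional bounds on both bits and vertices for Feedback Vertex Set appear in [25]. Chen, Fernau, Kanj, and Xia [5] bounded the leading constants of some linear kernels assuming $\mathsf P\ne\mathsf{NP}$. Unconditional bounds are known for problems constructed for that purpose [24]. We know of no published kernel lower bound for the two problems studied here.

### 1.1 Our Contribution

Throughout, $\Pi_q$ denotes either Storage Capacity$_q$ or Dual Index Coding$_q$. For square alphabets, we determine how far the constant $3$ of [15] can be reduced.

**Theorem 1.1.** *Let $q\ge4$ be a perfect square.*

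1. *$\Pi_q$ has a kernelization with $k'\le k$ and at most $\max(2k'-1,0)$ vertices.*
2. *For every $\varepsilon>0$, $\Pi_q$ has no kernelization with $k'\le k$ and at most $(2-\varepsilon)k+O(1)$ vertices.*

Item 1 is an easy combination of the Nemhauser–Trotter approach [21] with fractional clique covers [7]. The contribution is Item 2, which follows from a result for all alphabets. Put
$$\theta_q=\frac{\log q}{2\log\lceil\sqrt q\,\rceil}\in[1/2,1],$$
and let $c_q$ be the unique $c\in(1,2]$ with $c^2/2-\theta_q^2(c-1)^2=1$. Then $c_q=2$ for squares, $c_q\ge\sqrt6-1$ always, and $c_q\to2$ as $q\to\infty$.

**Theorem 1.2.** *For every integer $q\ge2$ and every $\varepsilon\in(0,1)$, the problem $\Pi_q$ has none of the following.*

1. *A compression to $(1-\varepsilon)k^2+O(1)$ bits.*
2. *A kernelization with $(\sqrt2-\varepsilon)k+O(1)$ vertices.*
3. *A kernelization with $(2-\varepsilon)k+O(1)$ vertices whose output graph is isomorphic to a subgraph of the input.*
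4. *A kernelization with $k'\le k$ and $(c_q-\varepsilon)k+O(1)$ vertices.*

Items 2 and 3 place no restriction on $k'$.

Unconditional bounds are possible because a non-linear code is an exponentially large object. In this respect the closest earlier works are those of Bridoux et al. [3, 4], who proved that certain fixed-point problems for Boolean networks on digraphs are $\mathsf{NEXP}$-complete. A sharp constant, however, needs a reduction that wastes almost no vertices. We add only polylogarithmically many vertices to a bipartite graph with about $k$ vertices on each side, and obtain an instance that runs a prescribed nondeterministic machine on the roughly $k^2$ adjacency bits. Diagonalization then shows that every compression is injective on a family of $2^{(1-o(1))k^2}$ instances. To reach the constant $2$, we show that after a generalized crown reduction, there are too few smaller instances to accommodate this family.

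The optimal constant remains undetermined for non-square $q$, and for kernels that may increase the parameter. Our results do not cover the Dual Minrank problem of [15]. Over a finite field that problem lies in $\mathsf{NP}$, so such bounds for it would imply $\mathsf P\neq\mathsf{NP}$.

### 1.2 Outline

Section 2 gathers definitions and tools. Section 3 simulates directed communication in undirected graphs, and Section 4 uses this to encode computations. Section 5 counts the graphs that admit no generalized crown. Theorems 1.1 and 1.2 are proved in Section 6.

## 2 Preliminaries

### 2.1 Notations

Fix $q\ge2$ and let $\Sigma=\mathbb Z_q$. Implicit constants may depend on $q$. Graphs are simple and undirected. For a vertex set $I$, let $N_G(I)$ be the set of vertices with a neighbor in $I$, and let $N_G[I]=I\cup N_G(I)$. A collection of functions *determines* a function $f$ if any two inputs that agree on the collection agree on $f$.

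### 2.2 Storage Capacity and Index Coding

Suppose that the vertices of $G$ are split into a set $T$ of *messages* and an independent set $Y$ of *relays*. An *assignment* is an element of $\Sigma^T$. A *solution* makes every relay a $\Sigma$-valued function of its adjacent messages, so that every message is determined by its *view*, the values of its neighbors.

**Lemma 2.1.** *$G$ has a solution if and only if $(G,|T|)$ is a YES instance of $\Pi_q$.*

**Proof.** Given a solution $(f_y)_{y\in Y}$, broadcasting $x_y-f_y(x_T)$ for all $y\in Y$ is an index code of length $|Y|$. By (1), an index code of that length gives $\mathrm{Cap}_q(G)\ge|T|$. Finally, in a storage code $x_T$ determines $x_Y$, so a code of size at least $q^{|T|}$ projects bijectively onto $\Sigma^T$. Its repair functions form a solution. ∎

A *double cover* of $G$ is a list of cliques, possibly with repetitions, that covers every vertex at least twice. Let $\mathrm{cc}_2(G)$ be the least length of such a list.

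**Lemma 2.2.** *If $G$ has $n$ vertices and $\mathrm{cc}_2(G)\le2\theta_q(n-k)$, then $(G,k)$ is a YES instance of $\Pi_q$.*

**Proof.** Put $q_0=\lceil\sqrt q\,\rceil$. Write the symbol of each vertex as two digits in $\mathbb Z_{q_0}$, and give them to two entries of the list that contain the vertex. Broadcast the sum of the digits of each entry. Every vertex can decode, and there are at most $q_0^{\mathrm{cc}_2(G)}\le q^{n-k}$ possible broadcasts. Now use (1). ∎

### 2.3 Clique Crowns

A *clique crown* of $G$ is a nonempty independent set $I$ such that $N_G[I]$ can be covered by $|I|$ cliques. A graph without one is *crown-free*. The next lemma extends the two reduction rules of [15], with essentially the same proof.

**Lemma 2.3.** *Let $I$ be a clique crown, $Z=N_G(I)$, and $G'=G-N_G[I]$. Then $(G,k)$ and $(G',k-|Z|)$ are equivalent instances of $\Pi_q$.*

**Proof.** We show that $\mathrm{Cap}_q(G)=\mathrm{Cap}_q(G')+|Z|$ and $\mathrm{Ind}_q(G)=\mathrm{Ind}_q(G')+|I|$. One sum per clique gives an index code of length $|I|$ on $N_G[I]$, and by (1) there is a storage code of size $q^{|Z|}$ there. Combining these with codes for $G'$ gives one direction of each equality.

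Conversely, the words of a storage code with a fixed $x_Z$ agree on $I$ and form a storage code for $G'$. In an index code of length $\ell$ with $x_Z$ fixed, the broadcast determines $x_I$. Some value of $x_I$ therefore uses at most $q^{\ell-|I|}$ broadcasts, and these form an index code for $G'$. ∎

### 2.4 Independent Functions

**Theorem 2.4** (Frankl and Rödl [13]; see [17, Theorem 7]). *For every $\gamma\in(0,1/4]$ there is $\delta>0$ with the following property. Let $n$ be even and let $l$ be an integer in $[\gamma n,(1/2-\gamma)n]$. Any two families of $n/2$-subsets of $[n]$, each of density at least $(1-\delta)^n$, contain a set from each family that meet in exactly $l$ points.*

A function $f:\Sigma^m\to\Sigma$ is *balanced* if it takes all values equally often. Two functions $f,f'$ are *independent* if $(f,f')$ takes all values in $\Sigma^2$ equally often.

**Lemma 2.5.** *For all large $m$, a family of balanced functions on $\Sigma^m$ with no independent pair has density below $1/(mq^m)$ among the balanced functions.*

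**Proof.** Put $l=q^{m-3}$ and $n=2(q+1)l$. Partition $\Sigma^m$ into sets $D_a$ of size $l$, for $a\in\Sigma$, and sets $D_{ab}$ of size $n$, for $a<b$. Consider the functions that equal $a$ on $D_a$, and that equal $a$ on half of $D_{ab}$ and $b$ on the other half. They are balanced, and they form a product with $\binom q2$ factors. Two of them are independent if their $a$-halves meet in $l$ points in every $D_{ab}$.

Let $\rho=(1-\delta)^n$, with $\delta$ given by Theorem 2.4 for $\gamma=l/n$. Any two subsets of density at least $d\rho$ in a product of $d$ such factors contain a pair that meets in this way in every factor. Indeed, in each subset, the first coordinates whose fibers are nonempty and have density at least $(d-1)\rho$ themselves have density at least $\rho$. So Theorem 2.4 and induction apply.

Averaging over the permutations of $\Sigma^m$ now bounds the density of our family by $\binom q2\rho=2^{-\Omega(q^m)}$. ∎

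## 3 Directed Communication in Undirected Graphs

A message adjacent to a relay can both influence it and read it. In this section, we construct a gadget of constant size that separates these two abilities.

### 3.1 Guards

To *guard* a relay $y$, put $t=3q^5$ and add messages $O(y)=\{o_1,\dots,o_t\}$ and $P(y)=\{p_1,\dots,p_t\}$, called guards, and relays $y^*,e_1,\dots,e_t$. Join $y$ and $y^*$ to all guards, $e_j$ to $o_j$ and $p_j$, and $o_j$ to $p_{j'}$ for all $j\ne j'$. The only further edges allowed at the new vertices join guards to messages outside $O(y)\cup P(y)$.

If $\varphi$ is a function of other messages that are adjacent to all of $P(y)$, we may set
$$y=\varphi+\sum_j o_j,\qquad y^*=\sum_jp_j,\qquad e_j=o_j+p_j.\tag{2}$$
Then $o_j$ learns $p_j$ from $y^*$, and $p_j$ learns $o_j$ from $y$, so both decode using $e_j$. A message adjacent to $y$ and to all of $O(y)$ learns $\varphi$. We say that $y$ *carries* $\varphi$.

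**Lemma 3.1.** *In every solution, the set of values that $y$ takes as $O(y)$ varies, with all other messages fixed, does not depend on those other messages that have no neighbor in $O(y)$. The same holds for $P(y)$.*

**Proof.** By symmetry it suffices to treat $O=O(y)$. Let $S$ be the set of messages outside $O$ with no neighbor in $O$, and put $\mu=(y,y^*)$.

Suppose that for $b$ indices $j$, some value of $p_j$ makes $e_j$ non-injective in $o_j$. This yields $2^b$ assignments that differ only on $O$ and agree on every $e_j$. Since $O$ is independent, they have distinct values of $\mu$, so $b\le2\log_2q$. The same holds with $o_j$ and $p_j$ exchanged. Regard the guards with these indices as ordinary messages. Those from $O$ then join $S$, so it suffices to prove the lemma for the remaining guards. We may thus assume that $t\ge2q^5+2$ and that every $e_j$ is a bijection in each argument.

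We first show that $\mu$ takes at least $q$ values as $o_2,\dots,o_t$ vary, however the other messages are fixed. Fix $o_1,p_1$ and all non-guards, and write $z=(o,p)$ for the values of the other guards. Call $j\ge2$ *$P$-loose* at $z$ if the vectors $p'$ with $\mu(o,p')=\mu(z)$ take all $q$ values in coordinate $j$. In that case,
$$\mu(z)\ne\mu(\tilde o,\tilde p)\quad\text{for every $\tilde p$ and every $\tilde o$ that differs from $o$ exactly at $j$.}\tag{3}$$
Otherwise, choose such a $p'$ with $e_j(o_j,p'_j)=e_j(\tilde o_j,\tilde p_j)$. Then $p'_j\neq\tilde p_j$, although $p_j$ has the same view in $(o,p')$ and $(\tilde o,\tilde p)$. Define *$O$-loose* symmetrically.

A fiber of $\mu(o,\cdot)$ in which $b$ indices are not $P$-loose has density at most $(1-1/q)^b$. There are at most $q^2$ fibers, and $b(1-1/q)^b\le q$. Hence, at a uniform $z$, the expected number of indices that are not $P$-loose is at most $q^3$. The same holds for $O$-looseness.

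Choose $z$ and distinct $j,j'\ge2$ at random, and obtain $z_{c,c'}$ by adding $c$ to $o_j$ and $c'$ to $p_{j'}$. Since $2q^5<t-1$, there is a choice for which $j$ is $P$-loose and $j'$ is $O$-loose at all $q^2$ points $z_{c,c'}$. By (3) and its counterpart, the values $\mu(z_{c,c'})$ are distinct, so they exhaust $\Sigma^2$. By (3) again, after adding $c$ to $o_j$, the value of $\mu$ lies in $\{\mu(z_{c,c'}):c'\in\Sigma\}$ for *every* choice of $p$. These $q$ sets are disjoint, which proves the assertion.

Now fix the value of $e_1$ and all messages outside $O\cup S\cup\{p_1\}$. For each of the $q$ compatible pairs $(o_1,p_1)$, consider the values of $\mu$ as $o_2,\dots,o_t$ and $S$ vary. These $q$ sets are disjoint, because $o_1$ decodes. Each has at least $q$ elements already when $S$ is fixed. So each has exactly $q$ elements, and all are attained for every value of $S$. ∎

### 3.2 Diodes

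Guards treat their two sides symmetrically. We break the symmetry with a non-linear code. Irreversibility of non-linear network codes was exhibited by Dougherty and Zeger [9].

Fix $m$ as in Lemma 2.5. A *basis* is a set $L$ of $m$ balanced functions that together give a bijection of $\Sigma^m$. Every independent pair lies in a basis.

A *diode* has a tuple $u^L$ of $m$ messages for every basis $L$, and a message $r_f$ for every balanced $f$. It has the following relays, all guarded:

- $h_1,\dots,h_m$, adjacent to all $u^L$ and all $r_f$;
- $y_f$, adjacent to $r_f$ and to all $u^L$;
- $g_f$, adjacent to $r_f$ and to the $u^L$ with $f\in L$.

Edges among the guards of one relay are as in Section 3.1. All other pairs of messages of the diode are adjacent, with these exceptions:

- a message of $u^L$ is not adjacent to the rest of $u^L$, to any $r_f$, to any $O(h_i)$ or $P(g_f)$, or to $O(y_f)$ for $f\notin L$;
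- $r_f$ is not adjacent to any $P(h_i)$ or to $O(g_f)$.

The relay $h_1$ is the *port*. It is the only relay of the diode that may have neighbors outside it.

**Lemma 3.2.** *In every solution of a graph containing a diode, the following hold at every assignment.*

1. *The port can be given any value by changing only the tuples $u^L$.*
2. *The port is unaffected by changes to outside messages that are adjacent to no $r_f$.*

**Proof.** A *block* is a tuple $u^L$, whose *own relays* are $y_L=(y_f)_{f\in L}$, or a message $r_f$, whose own relay is $y_f$. The messages of a block have the same view.

Every other relay adjacent to a block has one side of its guards non-adjacent to the block. By Lemma 3.1, after changing the block we can restore all these relays using guards outside its view. Hence, with the other messages fixed, the own relays are a bijective function of the block. Moreover:

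$(\star)$ *If two assignments agree on a block and on its view outside its own relays, then they agree on its own relays.*

To see this, change the block in the first assignment so that its own relays match the second, and restore the other relays. The views now coincide, so the block was not changed.

Fix an assignment $x$, and write $h=(h_1,\dots,h_m)$. For each value of $r_f$, consider the set of values of $g_f$ as $P(g_f)$ varies. Call $f$ *open* if these $q$ sets are pairwise disjoint, and *closed* otherwise. For open $f$ the sets are singletons. Then, by Lemma 3.1, changing the tuples $u^L$ in $x$ does not change $g_f$.

For each closed $f$, choose two settings of $r_f$ and $P(g_f)$ that differ on $r_f$ and give the same $g_f$. Obtain $x^f$ from $x$ by using the second setting for $f$ and the first for all other closed functions. Color $f$ by $h(x^f)$.

Suppose that distinct $f,f'\in L$ are closed and have the same color. Then $x^f$ and $x^{f'}$ satisfy the hypothesis of $(\star)$ for $u^L$. Yet they differ on $y_f$, since $r_f$ is its only neighbor on which they differ. Thus none of the $q^m$ color classes contains an independent pair. By Lemma 2.5, the closed functions have density below $1/m$. Each coordinate of a random bijection of $\Sigma^m$ is a uniform balanced function, so some basis $L$ consists of open functions.

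Vary $u^L$ in $x$. If two of its values give the same $h$, then $(\star)$, applied to each $r_f$ with $f\in L$, shows that they give the same $y_L$. They are therefore equal. So $h$ is a bijective function of $u^L$, which proves Item 1.

For Item 2, let $\tilde x$ result from such a change to $x$. It has the same $y_f$ and $g_f$ as $x$. Obtain $x'$ from $x$ by changing $u^L$ so that $h(x')=h(\tilde x)$. By $(\star)$ for the $r_f$ with $f\in L$, we have $y_L(x')=y_L(\tilde x)=y_L(x)$. Hence $x'=x$ and $h(\tilde x)=h(x)$. ∎

### 3.3 Networks

A *network* consists of messages and relays, where each relay has a set of *writers* and a set of *readers* among the messages. It is *solvable* if the relays can be made $\Sigma$-valued functions of their writers so that each message is determined by the relays it reads. A relay is *two-way* if its writers are exactly its readers.

**Proposition 3.3.** *Take a network in which $d$ relays are not two-way, and join every relay to its readers and writers. By adding $O(d)$ vertices, one obtains in polynomial time a graph that has a solution if and only if the network is solvable.*

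**Proof.** Make each of the $d$ relays $y$ the port of a new diode. Join the messages of this diode to all messages outside it, with two exceptions. Writers of $y$ that are not readers are not joined to the $u^L$, and readers that are not writers are not joined to the $r_f$.

Suppose that the network is solvable, with function $\varphi$ at $y$. Put $\xi=\sum_Lu^L\in\Sigma^m$. Using (2), let $h_1$ carry $\xi_1+\varphi$, let $h_i$ carry $\xi_i$ for $i>1$, let $y_f$ carry $r_f+f(\xi)$, and let $g_f$ carry $r_f$.

The message $r_f$ knows $\varphi$, learns $\xi$ from $h$, and decodes from $y_f$. The tuple $u^L$ learns $f(\xi)$ for all $f\in L$, hence $\xi$, and subtracts the other tuples. A reader of $y$ knows $\xi$, so it learns $\varphi$. Thus the graph has a solution.

Conversely, take a solution of the graph and set all diode messages to $0$. By Item 2 of Lemma 3.2, each original relay is now a function of its writers. Suppose that two assignments differ on a message $v$ and agree on the relays it reads. By Item 1, we can also equalize the relays that $v$ only writes, using messages not adjacent to $v$. Then $v$ has the same view in both, a contradiction. ∎

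## 4 Encoding Computations

In this section, we construct instances that run a machine on their own edge set.

### 4.1 Systems

Let $H$ be a bipartite graph with sides $A,B$ of equal size. A *system* over $H$ has a set $X$ of *sources*, a set of *unknowns*, and a set of *rules*. Each unknown has a *scope* contained in $X\cup A$. In a rule $S\to v$, the target $v$ is a source or an unknown, and $S$ consists of other sources, other unknowns, and vertices of $B$. The *size* of the system is the number of its sources, unknowns, and rules, so it does not count $A$ or $B$.

The elements of $X\cup A$ range freely over $\Sigma$. A *realization* makes each unknown a $\Sigma$-valued function of its scope, and each $b\in B$ a $\Sigma$-valued function of $X\cup N_H(b)$, so that

1. each $a\in A$ is determined by $X\cup N_H(a)$, and
2. $S$ determines $v$ for every rule $S\to v$.

By the first condition, every value of $X$ gives a bijection $\Sigma^A\to\Sigma^B$.

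The auxiliary messages in the next proof follow the reduction from network coding to index coding in [10].

**Lemma 4.1.** *Given a system of size $\sigma$ over $H$, one can construct in polynomial time an instance $(G,k)$ of $\Pi_q$ that is a YES instance if and only if the system has a realization. The graph $G$ consists of an induced copy of $H$ and $O(\sigma)$ further vertices, and $k=|A|+O(\sigma)$.*

**Proof.** We build a network whose messages are $A$, $X$, and one *checker* per rule. It has three kinds of relays.

- Each source and each checker is the only writer of its own *copy relay*.
- Each source or unknown $v$ has a relay $y_v$. It is written by the scope of $v$, which is $\{v\}$ for a source, and by the checkers of the rules with target $v$.
- Each $b\in B$ is a two-way relay shared by $N_H(b)$, by $X$, and by the checkers of the rules that mention $b$.

Besides these two-way relays, a message of $A$ reads the copies of the sources. A source $x$ reads $y_x$ and the copies of the checkers. The checker of $S\to v$ reads $y_v$, the relays $y_{v'}$ for $v'\in S\setminus B$, and the copies of the other checkers.

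Given a realization, let the copy relays copy, let $B$ keep its functions, and let $y_v$ be $v$ plus the sum of the checkers that write it. Every message then decodes.

Conversely, suppose that the network is solvable. With sources and checkers fixed, the map from $\Sigma^A$ to $\Sigma^B$ is injective, hence bijective. Its inverse is given by the decoders of $A$, which do not use the checkers. So $B$ does not depend on the checkers.

Set the checkers to $0$. For a source $x$, the relay $y_x$ is a permutation of $x$, because any effect of $x$ on $B$ can be undone by changing $A$. Realize each unknown $v$ by $y_v$.

Among the relays it reads, the checker of $S\to v$ affects only $y_v$. It can therefore give $y_v$ any value. If two assignments agreed on $S$ but not on $v$, changing this checker in one of them would equalize everything it reads. This is impossible, so all rules hold.

The lemma now follows from Proposition 3.3 and Lemma 2.1. ∎

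### 4.2 Conditional Rules

We first force unknowns to compute prescribed functions, by imposing all rules that are valid among these functions. This is in the spirit of the indicator problem of [16]. Different dependency gadgets, for variables of prescribed sizes, were given by Li [18].

**Lemma 4.2.** *Let $|X|\ge4$. For every $f:\Sigma^X\to\Sigma$ that depends on at most four sources, add an unknown $[f]$ with those sources as its scope. For every four-element set $Q\subseteq X$, add all rules that are valid among the sources in $Q$ and the functions of $Q$. Then in every realization, after permuting the values of each source, $[f]$ and $f$ determine each other for all $f$.*

**Proof.** Fix $Q$, and put $\Omega=\Sigma^Q$ and $N=q^4$. For distinct $u,v\in\Omega$, let $\pi(u,v)$ be the partition of $\Omega$ into the joint level sets of all $f$ with $[f](u)=[f](v)$. By the rules, $[f](u)=[f](v)$ exactly when $f$ is constant on the classes of $\pi(u,v)$. Some class is not a singleton, as otherwise the rules would force $u=v$.

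Let $\mathcal P$ be a partition of $\Omega$ into parts of size $q$. Its parts are the joint level sets of three functions, which a fourth completes to a bijection. The four corresponding unknowns determine $Q$, so they also form a bijection. Hence:

$(\dagger)$ *For every $u$, exactly $q-1$ points $v\ne u$ have $\pi(u,v)$ refining $\mathcal P$.*

For a random $\mathcal P$, the partition $\pi(u,v)$ refines $\mathcal P$ with probability at most $(q-1)/(N-1)$. Equality holds only if its sole non-singleton class is a pair. By $(\dagger)$, equality holds for all $u\ne v$, and we identify $\pi(u,v)$ with this pair.

For distinct $u,v,w$, a function that is constant on each of two of the pairs $\pi(u,v),\pi(u,w),\pi(v,w)$ is constant on the third. So the three pairs are equal or form a triangle.

For fixed $u$, the pairs $\pi(u,v)$ therefore intersect pairwise. They cannot all lie within three points, since a partition separating these points would violate $(\dagger)$. So they form a star, with center $\sigma(u)$. By $(\dagger)$, any $q-1$ other points occur as leaves $q-1$ times in total, so each occurs exactly once. The three pairs above thus always form a triangle. It follows that $\sigma$ is injective and that $\pi(u,v)=\{\sigma(u),\sigma(v)\}$.

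Consequently, $[f]$ and $f\circ\sigma$ have the same level sets. Taking $f$ to be a coordinate shows that $\sigma$ permutes the values of each source separately.

It remains to compare different sets $Q$. If two of them share two sources, the indicator functions of the points of $\Sigma^2$ show that their permutations agree on both sources. Any two sets containing a source $x$ each share $x$ and another source with a common third set. So the permutation of $x$ does not depend on $Q$. ∎

A *conditional rule* $\psi:S\to v$ requires $S$ to determine $v$ only among the assignments that satisfy $\psi$. Here $\psi$ is a condition on the sources, given by a Boolean circuit of fan-in two whose input gates test whether a source has a given value. The target $v$ must be a source or an unknown with scope in $X$.

**Lemma 4.3.** *Conditional rules can be eliminated in polynomial time, preserving realizability. The new size is polynomial in the old size and the total size of the circuits.*

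**Proof.** Add a source for every gate, and then the unknowns and rules of Lemma 4.2. The *tests* of a circuit state that each gate is computed correctly and that the output is $1$. A test $\gamma$ involves at most three sources. Let $e_\gamma$ be the indicator of its failure. Replace $\psi:S\to v$ by the ordinary rule obtained by adding to $S$ the unknowns $[e_\gamma]$ and $[e_\gamma\cdot x]$, for all tests $\gamma$ of $\psi$ and all sources $x$.

A realization of the old system extends by setting $[f]=f$. Indeed, consider two assignments that agree on the enlarged set. Either both satisfy $\psi$, or some test fails and they agree on all sources. In both cases they agree on $v$.

Conversely, take a realization of the new system and permute the source values as in Lemma 4.2. Substitute for each gate source its correct value, a function of the old sources. The added members of $S$ are then constant on the assignments satisfying $\psi$, so the conditional rule holds. ∎

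### 4.3 Reading the Edges

Let $n=2^\ell$ with $\ell\ge3$. Let $\mathcal E_\ell$ be the family of sets $E\subseteq\{0,1\}^\ell\times\{0,1\}^\ell$ of size $n(n+1)/2$ that contain all pairs $(i,i)$. Then $|\mathcal E_\ell|=2^{(1-o(1))n^2}$. We regard $E$ as a string of $n^2$ bits.

The bipartite graph $H_E$ has an edge $a_ib_j$ for each $(i,j)\in E$. It has two more vertices $a_*$ and $b_*$, each adjacent to the whole opposite side. Every edge $a_ib_j$ lies in a perfect matching. For $i\ne j$, add to it $a_jb_*$, $a_*b_i$, and the remaining diagonal edges.

**Proposition 4.4.** *There is an algorithm that, given $E\in\mathcal E_\ell$ and a nondeterministic machine $M$ accepting only members of $\bigcup_\ell\mathcal E_\ell$, outputs an instance $(G_E,k)$ of $\Pi_q$. For every fixed $M$, it runs in time $n^{O(1)}$ and the following hold.*

1. *$G_E$ consists of an induced copy of $H_E$ and $\ell^{O(1)}$ further vertices, and $k=n+\ell^{O(1)}$.*
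2. *$(G_E,k)$ is a YES instance if and only if $M$ accepts $E$ within $2^{\ell^2}$ steps.*

**Proof.** We use the succinct Cook–Levin construction (see [1]), leaving the input cells free. It gives a 3-CNF formula whose variables have names in $\{0,1\}^s$, where $s=O(\ell^2)$, with a variable $\langle i,j\rangle$ for each input bit. An input extends to a satisfying assignment exactly when $M$ accepts it within $2^{\ell^2}$ steps. Circuits that recognize the clauses and compute the names $\langle i,j\rangle$ can be built in time $\ell^{O(1)}$.

Reserve further names $c_0,\dots,c_{q-1}$, and consider colorings $g:\{0,1\}^s\to\Sigma$. A *constraint* consists of two triples of names, and requires their triples of colors to differ. Using repeated names where needed, impose constraints saying that

- the names $c_b$ have distinct colors;
- no variable has the color of any of $c_2,\dots,c_{q-1}$;
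- in each clause, some variable differs in color from $c_b$, where $b$ is the value that falsifies its literal.

Valid colorings correspond to satisfying assignments, with the color of $c_1$ meaning true.

We define a system over $H_E$. Its sources are a single symbol $z$, tuples $\alpha_1,\dots,\alpha_{q+1}$ of length $s$, a tuple $\tau$ of length $6s$, and tuples $i,j$ of length $\ell$. For each $d$ there is an unknown $V_d$ with scope $\alpha_d$.

A *half-cube* is a subset of $\{0,1\}^\ell$ obtained by fixing one coordinate. For each of the $2\ell$ half-cubes $U$, let $A_U$ and $B_U$ be the vertices indexed by $U$, and add an unknown $Z_U$ whose scope is $i$, $j$, and $A_U$.

The conditional rules are listed below. Each condition also requires all tuples to be binary.

- **(R1)** For $d\ne d'$: if $\alpha_d=\alpha_{d'}$, then $V_d\to V_{d'}$.
- **(R2)** If $\tau$ is a constraint, $z\in\{0,1\}$, and $(\alpha_1,\alpha_2,\alpha_3)$ is its first triple for $z=0$ and its second for $z=1$, then $\tau,V_1,V_2,V_3\to z$.
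- **(R3)** For half-cubes $U,W$: if $i\in U$, $j\in W$, and for each $1\le d<q$ the tuple $\alpha_d$ equals $\langle i,j\rangle$ when $z=d$ and $c_1$ otherwise, then
$$i,\ j,\ V_1,\dots,V_{q-1},\ Z_U,\ B_W\ \to\ z.$$

The system and its circuits have size $\ell^{O(1)}$. Lemmas 4.3 and 4.1 give an instance satisfying Item 1.

Suppose that $M$ accepts $E$ in time. Put $V_d=g(\alpha_d)$ for a corresponding coloring $g$, extended arbitrarily to non-binary tuples. Put $Z_U=a_i$ if $i\in U$, and $Z_U=0$ otherwise. When $(i,j)\in E$, let $B$ copy $A$ along a perfect matching through $a_ib_j$, and add $z$ to $b_j$. Otherwise, copy along a fixed perfect matching.

Each vertex of $A$ is determined as required, and (R1) and (R2) hold. In (R3), if $(i,j)\in E$ then $z=b_j-Z_U$. If not, then $g(\langle i,j\rangle)\ne g(c_1)$, so $V_1,\dots,V_{q-1}$ reveal $z$.

Conversely, take a realization. By (R1), all $V_d$ have the same level sets on names. By (R2), $g=V_1$ is a valid coloring. So $M$ accepts, in time, the set
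$$E'=\{(i,j):g(\langle i,j\rangle)=g(c_1)\}.$$
Since $|E'|=|E|$, it suffices to show that $E'\subseteq E$.

Fix $(i,j)\in E'$. For each $z\in\Sigma$, set the sources as in (R3), and let $\pi_z:\Sigma^A\to\Sigma^B$ be the resulting bijection. The values of $V_1,\dots,V_{q-1}$ do not depend on $z$. Fix $U\ni i$, and for $\beta\in\Sigma^B$ put
$$\rho_\beta(z)=Z_U(\pi_z^{-1}(\beta)).$$

If $\beta$ and $\beta'$ agree on $B_W$ for some $W\ni j$, then by (R3), $\rho_\beta(z)=\rho_{\beta'}(z')$ implies $z=z'$. Taking $\beta'=\beta$ shows that $\rho_\beta$ is a permutation. The general case then gives $\rho_\beta=\rho_{\beta'}$. Every vertex of $B$ other than $b_j$ lies outside some such $B_W$, so $\rho_\beta$ depends only on $\beta_j$.

Therefore $Z_U(a)=\rho_{\pi_0(a)}(0)$ is a function of $\pi_0(a)_j$. This function is a permutation, because $Z_U$ takes all $q$ values. Hence $\pi_0(a)_j$ depends only on $A_U$. As this holds for every $U\ni i$, it depends only on $a_i$. It is not constant, so $a_i\in N_{H_E}(b_j)$ and $(i,j)\in E$. ∎

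## 5 Counting Crown-Free Graphs

In this section, we prove the estimate behind the sharp constant.

**Proposition 5.1.** *Uniformly for $0\le s\le n$, the number of crown-free graphs $G$ on $[n]$ with $\mathrm{cc}_2(G)\ge2s$ is at most $2^{\,n^2/2-s^2+o(n^2)}$.*

Following Erdős, Frankl, and Rödl [11], we use the regularity lemma to place almost all edges of $G$ inside one of few host graphs. We then show that the host misses about $s^2$ pairs.

### 5.1 Fractional Covers

Let $G$ and $R$ be graphs on the same vertex set, with positive vertex weights $w$. A *face* is a nonempty clique of $R$ or an edge of $G$. Let $\chi$ be the least value of $\sum_Q\lambda_Q$, over nonnegative weights on the faces with $\sum_{Q\ni v}\lambda_Q=w_v$ for all $v$.

Nonempty subsets of faces are faces. So by linear programming duality, $\chi$ is the maximum of $\sum_vw_vy_v$ over all $y\ge0$ with $y(Q)\le1$ for every face $Q$.

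A *gap* is an ordered pair $(u,v)$ that is not adjacent in $R$, where $u=v$ is allowed. Its weight is $w_uw_v$.

**Lemma 5.2.** *Let $y$ be an optimal dual solution, $S$ its support, and $I=\{v:y_v=1\}$. The gaps inside $S$ have weight at least $2\chi^2-w(I)^2$.*

**Proof.** Take an optimal $\lambda$ and intersect its faces with $S$. By complementary slackness, each has $y(Q)=1$. The singletons among them have total weight $w(I)$. The weight to be bounded is $\sum_{Q,Q'}\lambda_Q\lambda_{Q'}\nu(Q,Q')$, where $\nu(Q,Q')$ counts the gaps in $Q\times Q'$.

If $Q$ is a clique of $R$, every $v\in S$ forms a gap with a vertex of $Q$, since otherwise $y(Q\cup\{v\})>1$. So if one of $Q,Q'$ is a clique of $R$, then $\nu(Q,Q')\ge2$, unless both are singletons, in which case $\nu(Q,Q')=1$.

The remaining faces are edges of $G$. Their *level* is the larger of their two $y$-values. For edges of different levels, the heavier end of the higher edge forms a gap with both ends of the other, so again $\nu\ge2$.

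Consider the edges of one level $\theta$, of total weight $a$. They induce vertex weights of total $2a$. It suffices to show that the edges of $R$ have weight at most $a^2$ under these weights, because the gaps then have weight at least $2a^2$.

If $\theta=1/2$, these vertices span no triangle, and the weighted form of Mantel's theorem applies. If $\theta>1/2$, the heavy ends are independent, and the neighbors of each heavy end form an independent set of light ends. Let $b$ be the largest weight of an independent set of light ends. The edges then have weight at most $ab+(a^2-b^2)/2\le a^2$. ∎

**Lemma 5.3.** *Suppose that the vertex set is partitioned into $I$ and $Z$, that $I$ is independent in both graphs, and that $\chi>w(I)$. Then there are $I'\subseteq I$ and a nonempty $Z'\subseteq Z$, with no edge of $G$ between them, such that the gaps inside $I\cup Z'$ that meet $Z'$ have weight at least $w(I)^2-w(I')^2$.*

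**Proof.** Let $y$ be an optimal dual solution with support $S$. Put $Z'=Z\cap S$, which is nonempty, and $I'=\{i\in I:y_i=1\}$. No edge joins them.

Let $Z_1=\{v\in Z:y_v=1\}$, and put $a=w(I')$, $b=w(I\cap S)\ge a$, and $c=w(Z_1)$. The set $(I\cap S)\cup Z_1$ is independent in both graphs, so $\chi\ge b+c$. By Lemma 5.2, the required weight is at least
$$2\chi^2-(a+c)^2-b^2\ \ge\ w(I)^2+(b+c)^2-(a+c)^2-b^2\ \ge\ w(I)^2-a^2.\qquad∎$$

### 5.2 Rounding

Let $\eta=1/r$ for a large integer $r$, and put $\kappa=(\eta/2)^r$. Choose $\beta>0$ sufficiently small in terms of $\eta$, then $0<\zeta<\kappa\beta/r$, and let $n$ be large.

Let $G$ be a graph on $[n]$. Szemerédi's regularity lemma [23] partitions $[n]$ into *clusters* $C_1,\dots,C_K$ whose sizes differ by at most one. Here $1/\zeta\le K\le K(\zeta)$, and all but $\zeta K^2$ pairs are $\zeta$-regular. That is, subsets of relative size at least $\zeta$ span a density within $\zeta$ of the density of the pair.

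Call $(C_a,C_b)$ *dense* if it is regular, has density at least $\eta$, and $a\not\equiv b\pmod r$. Let $R$ join all vertices across each dense pair. Its cliques have at most $r$ vertices, and $G$ has $O(\eta n^2)$ edges outside $R$.

We use two rounding procedures.

*Matchings.* Consider a fractional matching in a bipartite graph whose sides are partitioned into *pools*. By integrality of flows, there is a matching whose size, degree at each vertex, and total degree in each pool are the fractional values rounded up or down.

*Tiles.* Consider disjoint pools, each inside a cluster, with at most two per cluster. A *type* is a set of pools in pairwise dense clusters. Suppose that the types have weights, and that in each pool the total weight, rounded down, is at most the size of the pool. For each type, request its weight, rounded down, in disjoint cliques of $G$ with one vertex per pool. We call these cliques *tiles*.

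A request can be served while each of its pools retains a $\beta$ fraction of its cluster. Choose the vertices one at a time, each adjacent to at least an $\eta/2$ fraction of every remaining candidate set. Regularity excludes at most an $r\zeta$ fraction of a cluster, while the candidates form at least a $\kappa\beta$ fraction. A pool is never involved in more unserved requests than it has unused vertices. Hence all but $2\beta n$ requests are served.

We may also track one more set $F$ in the cluster $C$ of the last vertex, provided that $|F|\ge\beta|C|$. The other vertices of the tile then have at least $\kappa|F|$ common neighbors in $F$.

**Lemma 5.4.** *With unit weights, $\mathrm{cc}_2(G)\le2\chi+\eta n$.*

**Proof.** Take an optimal $\lambda$ and two copies of $[n]$. For a face $uv$ that is an edge of $G$, put weight $\lambda_{uv}$ on both edges joining a copy of $u$ to the opposite copy of $v$. Round this fractional matching, with the copies of the clusters as pools. In each copy, tile the unmatched vertices according to the weights of the remaining faces.

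This uses at most $2\chi+1$ cliques and leaves $O_\eta(\beta n)$ vertex copies uncovered. Cover these by singletons. ∎

For an independent set $I$, call a vertex of $N_G(I)$ *poor* if it has fewer than $\eta n$ neighbors in $I$, and *rich* otherwise.

**Lemma 5.5.** *Let $G$ be crown-free, let $I\neq\emptyset$ be independent in $G$ and $R$, and put $Z=N_G(I)$. Restrict both graphs to $I\cup Z$, and delete from $R$ all edges between $I$ and the poor vertices. With weights $1-\eta$ on $I$ and $1$ on $Z$, we have $\chi>w(I)$.*

**Proof.** Suppose not. Then every face of an optimal $\lambda$ contains exactly one vertex of $I$. Poor vertices are covered only by edges of $G$, so every set $P$ of poor vertices satisfies
$$|P|\le(1-\eta)\,|N_G(P)\cap I|.\tag{4}$$

Round the faces that are edges of $G$ to a matching, with pools $C\cap I$ and $C\cap Z$. It covers all poor vertices. In each $C\cap I$, reserve a set $F_C$ of $\lfloor\eta|C\cap I|\rfloor$ unmatched vertices, and put $F=\bigcup_C F_C$. Since $I$ has weights $1-\eta$, the other unmatched vertices still suffice for the requests of the remaining faces.

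Discard the requests that do not meet $Z$, and those whose vertex of $I$ would lie in a cluster with $|F_C|<\beta|C|$. Serve the rest as above, choosing the vertex of $I$ last and tracking $F_C$. Only $O_\eta(\beta n)$ vertices of $Z$ remain uncovered, and all of them are rich.

Partition $Z$ into *units*: the $Z$-parts of the tiles, and the remaining single vertices. Join a unit to $i\in I$ if $i$ is adjacent in $G$ to all its vertices. We have matched all units into $I\setminus F$, except for $O_\eta(\beta n)$ rich single vertices.

Since $I$ is not a clique crown, the units cannot all be matched into $I$. By Hall's theorem, some family $\mathcal U$ of units has a neighborhood $J$ with $|J|<|\mathcal U|$. This family contains an unmatched unit, so $|J|\ge\eta n$. Its matched units have their partners in $J\setminus F$, so $|J\cap F|=O_\eta(\beta n)$.

Call a cluster *exceptional* if $|F_C|<\beta|C|$ or $|J\cap F_C|\ge\kappa|F_C|$. Exceptional clusters contain $O_\eta(\beta n)$ vertices of $I$. A tile whose unit lies in $\mathcal U$ has its vertex of $I$ in an exceptional cluster. So $\mathcal U$ contains $O_\eta(\beta n)$ units from tiles.

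Let $Y$ be the set of rich vertices among the other units of $\mathcal U$. For a non-exceptional $C$, there is no edge between $Y$ and $F_C\setminus J$, a set of size at least $\zeta|C|$. Thus every other cluster $C'$ with $|Y\cap C'|\ge\zeta|C'|$ forms with $C$ a pair that is irregular or has density at most $\zeta$. There are therefore $O_\eta(\beta n^2)$ edges between $Y$ and $I$. As the vertices of $Y$ are rich, $|Y|=O_\eta(\beta n)$.

Together with (4), this gives
$$|J|<|\mathcal U|\le(1-\eta)|J|+O_\eta(\beta n).$$
For small $\beta$, this contradicts $|J|\ge\eta n$. ∎

### 5.3 The Count

**Proof of Proposition 5.1.** Let $G$ be crown-free with $\mathrm{cc}_2(G)\ge2s$, and define $R$ as above. With unit weights, Lemma 5.4 gives $\chi\ge s-\eta n$. Lemma 5.2 gives sets $I_0\subseteq S$ with at least $2\chi^2-|I_0|^2$ gaps inside $S$. The set $I_0$ is independent in both graphs, and $N_G(I_0)$ is disjoint from $S$.

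While $I_t\ne\emptyset$, apply Lemmas 5.5 and 5.3 to it, obtaining $I_{t+1}=I'$ and $Z_t=Z'$. The vertices of $Z_t$ have neighbors in $I_t$ but none in $I_{t+1}$. So the process ends, and the sets $Z_t$ are disjoint from each other and from $S$.

Obtain $R^*$ from $R$ by deleting, for each $t$, the edges between $I_t$ and the vertices of $Z_t$ that are poor for $I_t$. At most $\eta n^2$ edges of $G$ are deleted, so $G$ has $O(\eta n^2)$ edges outside $R^*$.

The gaps found in the different steps are distinct gaps of $R^*$, and none lies inside $S$. All weights are at most $1$, and the bounds of Lemma 5.3 telescope. Hence $R^*$ has at least
$$2\chi^2-|I_0|^2+(1-\eta)^2|I_0|^2\ \ge\ 2s^2-O(\eta n^2)$$
gaps, and so at most $n^2/2-s^2+O(\eta n^2)$ edges.

The graph $R^*$ is specified by the clusters, the dense pairs, the sets $I_t$ and $Z_t$, and the poor vertices of each $Z_t$. This leaves $2^{O(n\log n)}$ possibilities. Choosing the edges of $G$ inside and outside $R^*$ gives at most
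$$2^{\,n^2/2-s^2+O(\eta\log(1/\eta))n^2}$$
graphs in total. Since $\eta$ is arbitrarily small, the proposition follows. ∎

## 6 The Kernel Bounds

In this section, we prove Theorems 1.1 and 1.2.

### 6.1 Diagonalization

A *labeling* of $\Pi_q$ is an $\mathsf{NP}$ relation between instances and strings of polynomial length, called their *labels*, such that instances with a common label have the same answer. A compression is a labeling with one label per instance.

The device of guessing a larger input that collides with the given one is adapted from Ganesan and Homer [14]. Collisions also serve as certificates in [12].

**Lemma 6.1.** *For every labeling there is a machine $M$ such that, for all large $\ell$, the instances $(G_E,k)$ of Proposition 4.4, for $E\in\mathcal E_\ell$, have pairwise disjoint sets of labels.*

**Proof.** By the recursion theorem, $M$ may use its own description. On input $E$, it checks that $E\in\mathcal E_\ell$ and guesses a lexicographically larger $E'\in\mathcal E_\ell$. It constructs the instances that Proposition 4.4 assigns to $(E,M)$ and $(E',M)$. It then guesses a common label with certificates, and accepts if they are valid.

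This takes time $n^{O(1)}$, which is less than $2^{\ell^2}$ for large $\ell$. So $(G_E,k)$ is a YES instance exactly when $M$ accepts $E$.

Join two members of $\mathcal E_\ell$ if their instances share a label. The answer is constant on each connected component. In a component with more than one member, $M$ accepts the smallest and rejects the largest. Hence all components are singletons. ∎

### 6.2 Proofs of the Theorems

**Proof of Theorem 1.2.** Lemma 6.1 provides $2^{(1-o(1))k^2}$ instances with disjoint sets of labels. In each case, we give a labeling for which these instances have labels in a set of size $2^{(1-\Omega(1))k^2}$, a contradiction.

For Item 1, use the output of the compression.

For Items 2 and 3, use the kernel, replacing $k'$ by $\min(k',|V(G')|+1)$. There are at most $2^{(\sqrt2-\varepsilon)^2k^2/2+o(k^2)}$ such labels in Item 2. In Item 3, the kernel of $G_E$ becomes bipartite after deleting $o(k)$ vertices, so there are at most $2^{(1-\varepsilon/2)^2k^2+o(k^2)}$ labels.

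For Item 4, put $c=c_q-\varepsilon$. We may assume that $c\ge1$. Run the kernelization, apply any sequence of reductions from Lemma 2.3, and number the remaining vertices $1,\dots,n''$. Every resulting instance $(G'',k'')$ is a label. In addition, YES is a label if some such instance has $k''\le0$ or a double cover of length at most $2\theta_q(n''-k'')$.

Crowns and covers can be guessed and verified in polynomial time. By Lemmas 2.2 and 2.3, this is a labeling.

Reducing until no clique crown remains, every instance gets either the label YES or a label with $G''$ crown-free and
$$1\le k''\le k,\qquad n''\le ck+O(1),\qquad \mathrm{cc}_2(G'')\ge2\theta_q\max(n''-k,0).$$
The function $x^2/2-\theta_q^2\max(x-1,0)^2$ is strictly increasing on $[0,2]$. By Proposition 5.1, the number of such labels is at most
$$2^{\left(c^2/2-\theta_q^2(c-1)^2+o(1)\right)k^2}.$$
The constant in the exponent is below $1$, because $c<c_q$. ∎

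**Proof of Theorem 1.1.** For a square $q$ we have $\theta_q=1$ and $c_q=2$. So Item 2 follows from Item 4 of Theorem 1.2.

For Item 1, repeat the following steps. If $k\le0$, return the empty graph with parameter $0$. Otherwise, take two copies of $V(G)$, join the first copy of $u$ to the second copy of $v$ whenever $uv$ is an edge, and look for a perfect matching.

If one exists, then $\mathrm{cc}_2(G)\le|V(G)|$. When $|V(G)|\ge2k$, Lemma 2.2 shows that the answer is YES, and we return the empty graph with parameter $0$. When $|V(G)|\le2k-1$, we return $(G,k)$.

If none exists, a matching algorithm finds an inclusion-minimal set $I$ with $|N_G(I)|<|I|$. The set $I\setminus N_G(I)$ has all its neighbors in $N_G(I)\setminus I$, so it satisfies the same inequality. By minimality it equals $I$, and $I$ is independent. By minimality and Hall's theorem, $I$ with one vertex removed can be matched onto $N_G(I)$. Thus $I$ is a clique crown, and we apply Lemma 2.3 and continue.

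Every round removes a vertex and does not increase the parameter. The algorithm therefore runs in polynomial time and returns the required kernel. ∎
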